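# LIFT: The Search Cost of Constrained Model Selection under Arbitrary Per-Query Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Configuring a compound AI system means finding the cheapest of $K$ LLM assignments whose average quality on a dataset meets a threshold. Recent optimizers such as SCOPE evaluate individual queries to reduce the cost of this search. We determine the minimax search cost for every known finite model of how a query responds, with arbitrary noise, feedback and prices. It is given by one formula in the cost of computing an optimistic estimate on a *single* query. The formula is tight up to factors polylogarithmic in $K$ and $1/\varepsilon$, and a logarithmic rescaling of the tolerance $\varepsilon$.

Our algorithm LIFT attains the upper bound on every dataset. The lower bound requires a constant times $\log(K)/\varepsilon$ queries and lets the known thresholds and base costs vary with the configuration.

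For deterministic pass/fail outcomes with known costs, the number of evaluations is $\tilde\Theta(d/\varepsilon^2+h/\varepsilon)$, where $d$ is the VC dimension and $h$ is a one-sided *halving number*. This holds with a single threshold once the dataset has order $\log(K)/\varepsilon^2$ queries. For series pipelines with a dominant model, query-level search is superpolynomially cheaper than dataset-level search in the worst case.

## 1 Introduction

A compound AI system with $N$ modules and $M$ candidate LLMs has $K=M^N$ configurations. Huang, Zhang, Jin and Xiao [1] formalized the task of choosing the cheapest one that meets a quality threshold on a dataset of $Q$ queries. Since running a configuration on the whole dataset is expensive, their algorithm SCOPE observes one configuration on one query at a time. It performs well in experiments and has guarantees when each query's response lies in a ball of a reproducing kernel Hilbert space (RKHS).

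These guarantees do not show that query-level evaluation saves anything, because the number of observations they require grows like $Q^2$. They are also tied to one assumption. Other optimizers assume independent modules [2] or monotone upgrades [3], and the per-query quality in SCOPE's own tasks is binary [4]. This leaves a basic question: *given what is known about individual queries, what must the search cost?*

We answer it by a reduction in both directions to a task involving one query, no dataset and no constraint. Let $\mathsf U(r,\eta)$ be the cost of estimating one query's response to average loss $\eta$, when underestimates are penalized exponentially at scale $r$. Under the conditions and up to the factors in the abstract, the optimal search cost is

$$\sup_{0<n\le Q/\ln(20K)}\; n\cdot\mathsf U(n\varepsilon,\varepsilon).$$

In words, for every $n$ the search must pay as much as it costs to understand $n$ queries at scale $n\varepsilon$, and this is enough. The main step is the lower bound. A selection algorithm names only one configuration, yet we can turn any such algorithm into an estimator for all of them.

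Our contributions are as follows.

- We give LIFT, which converts single-query estimators into a selection algorithm (Section 3).
- We prove that it is near-optimal for every finite response model, under the conditions above (Theorem 1).
- We solve the deterministic pass/fail case in terms of two parameters of the response class (Theorem 2).
- We evaluate per-query versions of common assumptions and separate query-level from dataset-level search (Section 6).

## 2 Preliminaries

### 2.1 Problem Formulation

**Response model.** Let $\Theta$ be a set of $K\ge2$ configurations. A *response model* has two parts, both known to the algorithm.

- A finite set $\Omega$ of query *types*. Type $\omega$ has a quality profile $\ell_s(\cdot,\omega)$ and a cost profile $\ell_c(\cdot,\omega)$, both in $[0,1]^\Theta$.
- A finite set of *probes*. Applying probe $a$ to a query of type $\omega$ returns an independent draw from a distribution $P^a_\omega$ on a finite set. Its *price* is a nonnegative function of the probe and the outcome.

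The usual probe runs one configuration and reports its score and its bill. A probe may also call a judge or inspect an intermediate result. No bound below depends on the number of types, probes or outcomes. In particular, any finite-precision version of the assumptions in [1] is a response model.

A dataset consists of $Q$ queries with unknown types $\omega_1,\dots,\omega_Q$. Given a known base cost $c_0:\Theta\to\mathbb R$, put

$$s(\theta)=\frac1Q\sum_q\ell_s(\theta,\omega_q),\qquad c(\theta)=c_0(\theta)+\frac1Q\sum_q\ell_c(\theta,\omega_q).$$

We say that *costs are known* if $\ell_c\equiv0$. A configuration is *feasible* if $s(\theta)\ge s_0(\theta)$, where $s_0:\Theta\to\mathbb R$ is known. The user's reference system is an additional option $\bot$, which is feasible and has known cost $c(\bot)$.

**Problem 1.** Given $\varepsilon\in(0,1/20]$ and $\delta\in(0,1/10]$, return $\theta_{\rm out}\in\Theta\cup\{\bot\}$ that, with probability at least $1-\delta$, is feasible and satisfies

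$$c(\theta_{\rm out})\le\varepsilon+\min\{c(\theta):\ \theta=\bot\text{ or }s(\theta)\ge s_0(\theta)+\varepsilon\}.$$

The setting of [1] has constant $s_0$ and $c_0=0$. In its terminology, a solution is $\delta$-correct, and its simple regret is at most $\varepsilon$ whenever the optimum has quality margin $\varepsilon$.

Algorithms may randomize, adapt and revisit queries, and must stop almost surely. The *search cost* $\mathsf S_Q(\varepsilon,\delta)$ is the infimum, over algorithms solving Problem 1, of the worst-case expected total price. The worst case ranges over datasets of size $Q$ and over $s_0$, $c_0$ and $c(\bot)$.

**Notation.** Put $\kappa=\ln(20K)$. A *metric* $f$ is either $\ell_s$ or $1-\ell_c$, so larger values are better. Its profile on type $\omega$ is $f_\omega$, and its dataset average is $\bar f$. Operations on profiles are coordinatewise, and $\langle\pi,g\rangle=\sum_\theta\pi(\theta)g(\theta)$. The letter $C$ denotes sufficiently large absolute constants. The notation $\tilde\Theta$ hides factors polynomial in $\kappa$ and $\ln(1/\varepsilon)$, at $\delta=1/10$.

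### 2.2 Existing Solutions

**Dataset-level approaches.** Bayesian optimization and bandit methods treat $s$ and $c$ as black boxes. For kernel bandits, near-matching lower bounds are now available for general kernels [6]. These methods do not compare configurations on a common query.

**Query-level approaches.** SCOPE fits a Gaussian process to each query. Later work studies Pareto recommendation from per-query records [4] and designs that switch one stage at a time [5].

**Limitations.** SCOPE's simple-regret bound after $\tau$ observations is at least $8QB_c\sqrt{\gamma/\tau}$, where $B_c$ is the RKHS norm bound and $\gamma$ is the information gain. It therefore worsens as the dataset grows. We know of no earlier characterization of the search cost for general per-query structure. Section 5 discusses the closest general results.

## 3 LIFT

LIFT (**L**evelwise **I**nference **F**rom single-query **T**asks) is an elimination algorithm. Its estimates are rarely much too low at any fixed configuration, but they need to be accurate only at a typical surviving one.

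### 3.1 Main Procedure

The subroutine Estimate$(f,\pi)$ of Section 3.3 estimates $\bar f$, with accuracy measured under a distribution $\pi$ on $\Theta$. Put $a=\varepsilon/4$ and $R=\lceil4\ln(2K/\delta)\rceil$, and let $k$ be the least odd integer above $8\ln(8R/\delta)$. To *measure under $\pi$*, take the coordinatewise median of $k$ independent calls for each metric, and convert the results into estimates of $s$ and $c$.

> **Algorithm 1: LIFT**
>
> Start with $A=\Theta$, $\theta_{\rm out}=\bot$ and $u=c(\bot)$. Repeat $R$ times, stopping early if $A$ is empty:
>
> 1. Draw a pivot $\vartheta$ uniformly from $A$. Measure under the point mass at $\vartheta$, obtaining estimates $\check s,\check c$ at $\vartheta$.
> 2. If $\check s\ge s_0(\vartheta)+a$ and $\check c<u$, set $\theta_{\rm out}=\vartheta$ and $u=\check c$.
> 3. Measure under the uniform distribution on $A$, obtaining profiles $\hat s,\hat c$.
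> 4. Delete from $A$ every $\theta$ with $\hat s(\theta)<s_0(\theta)+3a$ or $\hat c(\theta)\ge u-2a$.
>
> Return $\theta_{\rm out}$.

### 3.2 Single-Query Bounds

A *strategy* probes one query adaptively and outputs $F\in[0,1]^\Theta$. We score it by Varian's LINEX loss [12],

$$\psi_r(x)=r\,(e^{x/r}-1-x/r),\qquad x=f_\omega(\theta)-F(\theta).$$

This loss is quadratic for small errors, linear for large overestimates and exponential for large underestimates. A strategy with small loss thus produces a soft upper confidence bound.

**Definition 1.** $\mathsf U(r,\eta)$ is the infimum of all $u$ with the following property. For each metric $f$ and each distribution $\pi$, some strategy has, on every type $\omega$, expected price at most $u$ and

$$\mathbb E\langle\pi,\psi_r(f_\omega-F)\rangle\le\eta. \tag{1}$$

We set

$$\mathsf V_Q(\eta)=\sup_{0<n\le Q/\kappa} n\cdot\mathsf U(n\eta,\eta),$$

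where $n$ is real.

For $r\ge1/\eta$, the output $F\equiv1$ satisfies (1) at no price. Hence $\mathsf V_Q(\eta)$ stops growing once $Q\ge\kappa/\eta^2$.

### 3.3 Dataset Bounds

Fix $\eta\le1/10$ and $V>\mathsf V_Q(\eta)$. Put

$$\lambda=\ln(2K/\eta),\qquad r_j=2^{-j}\min\{\eta Q/\kappa,\,1/\eta\},\qquad b_j=\lambda r_j.$$

Let $J$ be the least $j\ge1$ with $b_j\le\eta$. Let $\mathcal A_j$ be a strategy of expected price at most $V\eta/r_j$ that satisfies (1) at scale $r_j$ for the equal mixture of $\pi$ and the uniform distribution on $\Theta$. If $r_0=1/\eta$, let $\mathcal A_0$ simply output $1$.

> **Algorithm 2: Estimate$(f,\pi)$**
>
> 1. Run $\mathcal A_0$ once on each query $q$, and store the output $F_{0,q}$.
> 2. For $j=1,\dots,J$, let $Y_j$ be the mean of $n_j=\lceil4b_j/\eta\rceil$ samples, generated independently as follows.
>    - Draw $q$ uniformly. Run $\mathcal A_1,\dots,\mathcal A_j$ on it, obtaining $F_1,\dots,F_j$.
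>    - Set $U_0=F_{0,q}$ and $U_i=\min\{F_i,\,U_{i-1}+b_{i-1}\}$ for $i=1,\dots,j$.
>    - The sample is $-4b_j\ln\big(1-(U_j-U_{j-1})/(4b_j)\big)$.
> 3. Return $\hat f=\frac1Q\sum_qF_{0,q}+\sum_jY_j$.

Coarse levels use many queries and fine levels use few. The minimum caps upward corrections, while the logarithm damps downward ones.

## 4 Theoretical Analysis

### 4.1 Guarantees

Proofs appear in Appendix A. We first record the accuracy of the subroutine.

**Lemma 1.** *Suppose $(J+1)\eta\le1$, and put $\gamma=55J\eta$. Estimate has expected price at most $17VJ\lambda$, and*

$$\max_\theta\mathbb E\big(\bar f(\theta)-\hat f(\theta)\big)_+\le\gamma,\qquad \mathbb E\langle\pi,|\hat f-\bar f|\rangle\le\gamma.$$

The main theorem shows that $\mathsf V_Q$ determines the search cost.

**Theorem 1.** *Fix any response model. Put $L=\ln(\kappa/\varepsilon)$ and $\eta=\varepsilon/(CL)$.*

*(a) For every $Q$, LIFT gives*

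$$\mathsf S_Q(\varepsilon,\delta)\le C\,L\,\ln\frac K\eta\,\ln\frac K\delta\,\ln\frac\kappa\delta\cdot\mathsf V_Q(\eta).$$

*(b) If $Q\ge10^3\kappa/\varepsilon$, then*

$$\mathsf S_Q(\varepsilon,1/10)\ge\frac{\mathsf V_Q(18\varepsilon)}{C\ln(1/\varepsilon)}.$$

*(c) Suppose also that costs are known and that the set of quality profiles is closed under $g\mapsto1-g$. Then the lower bound in (b) holds for datasets of size $2Q$ even when $s_0$ must be constant.*

**Interpretation.** Part (b) applies to every algorithm, including those that choose queries by uncertainty or return to them later. After its first pass, Estimate samples queries uniformly. In the worst case, more elaborate schedules can therefore gain no more than the stated losses. The dependence on $K$ between the two bounds is about $\ln^2K$, and Appendix B shows that this exponent cannot be lowered.

### 4.2 Pass/Fail Outcomes

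A class $\mathcal F\subseteq\{0,1\}^\Theta$ defines a *pass/fail model*. The types are the functions $f\in\mathcal F$, costs are known, and a probe reveals one value $f(\theta)$ at unit price. We say that $\theta$ *passes* if $f(\theta)=1$. Let $d\ge1$ be the VC dimension of $\mathcal F$.

**Definition 2.** The *halving number* $h$ is the least integer with the following property. For every distribution $\pi$, there is a randomized procedure using at most $h$ evaluations which, on every $f\in\mathcal F$ with $\pi(f=1)\le1/4$, returns with probability at least $0.9$ a set $Z\subseteq\{f=0\}$ with $\pi(Z)\ge1/2$.

So $h$ is the cost of safely discarding half of a shortlist on which most configurations fail. It is at most the cost of learning $f$ exactly from membership queries [20], and it can be far smaller.

**Theorem 2.** *In every pass/fail model and for every $Q$,*

$$\mathsf S_Q(\varepsilon,\delta)\le\Big(\frac d{\varepsilon^2}+\frac h\varepsilon\Big)\,\kappa^2\operatorname{polylog}\frac{\kappa}{\varepsilon\delta}.$$

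*If $Q\ge\kappa/\varepsilon^2$, then even when $s_0$ must be constant,*

$$\mathsf S_Q(\varepsilon,1/10)\ge\frac1C\Big(\frac d{\varepsilon^2}+\frac h{\kappa\varepsilon}\Big).$$

Fully learning each of $1/\varepsilon^2$ sampled queries would multiply the single-query cost by $1/\varepsilon^2$. Theorem 2 shows that only the VC dimension pays this factor. The halving number, which can be exponentially larger, pays $1/\varepsilon$.

### 4.3 Computational Complexity

Our bounds concern the price of probes. Like SCOPE, LIFT processes an entry for every configuration, so its running time is at least linear in $K$. It also needs the strategies $\mathcal A_j$ as subroutines. We do not claim that these can be computed efficiently for every model.

## 5 Additional Related Work

**General theories of decision making.** The closest general result is due to Foster, Rakhlin, Sekhari and Sridharan [7], building on Lattimore and György [8]. They bound adversarial regret from both sides using the decision–estimation coefficient of a convexified model class. Their lower bound also uses mixtures, and their algorithm also uses exponential penalties. In their setting each hidden model is met for one round, and the coefficient is the value of a decision game over mixtures. Here queries persist, probes have prices, the dataset is finite, and the answer is an estimation cost for the original class.

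**Multilevel estimation.** Telescoping across accuracy levels is the multilevel Monte Carlo method [9, 11]. Its complexity is known for particular function spaces, where adaptivity can help [10]. The logarithmic transform in Algorithm 2 follows Catoni [13] and logarithmic smoothing [14], and elimination is standard [22]. A two-term bound resembling Theorem 2 is known for sparse bandits [17].

**Lower-bound techniques.** Hiding one real input among simulated ones is the usual direct-sum device [15]. Our $d/\varepsilon^2$ bound is a variant of lower bounds for distributed mean estimation [16], and hiding a parity is standard for statistical queries [21]. The additional idea in Theorem 1 is to iterate the simulation on posteriors and show that it contracts the LINEX risk at every configuration at once.

## 6 Applications

Let $\Theta=[M]^N$, with $M\ge2$ and $K\ge4$.

### 6.1 Which Assumptions Make the Search Cheap?

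A *series* query passes exactly when every module succeeds. That is, $f(\theta)=\prod_i\mathbf 1\{\theta_i\in A_i\}$ for query-dependent sets $A_i$. Model $M$ is *dominant* if it belongs to every nonempty $A_i$. A *monotone* query has $f$ nondecreasing in each coordinate. These are per-query counterparts of the assumptions in [2, 3]. For $Q\ge\kappa/\varepsilon^2$, Theorem 2 gives the following.

| Per-query class | $d$ | $h$ | Evaluations, $\tilde\Theta(\cdot)$ |
|---|---|---|---|
| At most one configuration fails | $1$ | $0$ | $1/\varepsilon^2$ |
| At most one configuration passes | $1$ | order $K$ | $1/\varepsilon^2+K/\varepsilon$ |
| Series | order $NM$ | order $M^N$ | $NM/\varepsilon^2+M^N/\varepsilon$ |
| Series with a dominant model | order $NM$ | $\le NM$ | $NM/\varepsilon^2$ |
| Monotone | from $M^{N-1}/N$ to $M^{N-1}$ | $\le M^{N-1}\lceil\log_2(M+1)\rceil$ | $M^{N-1}/\varepsilon^2$ |

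The hidden factors include powers of $\ln K=N\ln M$. The first two classes are equally hard to learn exactly, which shows why a one-sided parameter is needed. Neither the series assumption nor monotonicity alone avoids exponential cost.

### 6.2 How Much Does Query-Level Evaluation Save?

A *noisy series* query has $\ell_s(\theta)=\prod_ip_i(\theta_i)$ for query-dependent $p_i(m)\in[0,1]$. An evaluation returns a Bernoulli variable with this mean at unit price. Dominance now means $p_i(m)\le p_i(M)$ for all $i,m$.

**Theorem 3.** *Assume known costs and a dominant model.*

*(a) For noisy series queries and every $Q$, Problem 1 can be solved with $N^5M\varepsilon^{-2}\operatorname{polylog}(NM/(\varepsilon\delta))$ expected evaluations.*

*(b) Let $t=\min\{N,\lfloor\log_2(1/\varepsilon)\rfloor-1\}$. Any algorithm for Problem 1 that sees only dataset averages $s(\theta)$, even exactly, needs at least $0.8(M-1)^t$ of them in expectation on some instance. This holds for deterministic series queries, a constant threshold and $Q=2^{t(M-1)}$.*

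For $\varepsilon\le2^{-N-1}$, dataset-level search thus needs order $(M-1)^N$ trials, whereas query-level search is nearly linear in $M$.

## 7 Conclusion

Under the conditions of Theorem 1, the search cost of constrained model selection is determined by one-sided estimation on a single query. A proposed structural assumption can therefore be assessed without designing a new optimizer for it. Our results are worst-case and assume that the response model is known. Datasets with fewer than order $\log(K)/\varepsilon$ queries, and constant thresholds in arbitrary models, remain open.

## References

[1] Y. Huang, S. Zhang, T. Jin, X. Xiao. SCOPE: Cost-efficient model selection for compound AI systems under quality constraints. KDD 2026. arXiv:2606.00774.

[2] M. Russo et al. Abacus: A cost-based optimizer for semantic operator systems. 2025.

[3] L. Chen et al. Optimizing model selection for compound AI systems. 2025.

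[4] Q. Xie et al. Which model for which role? Cost-efficient Pareto recommendation for LLM agentic workflows. arXiv:2610.26676.

[5] CORNER: Sample-efficient assignment of language models in agentic workflows. arXiv:2612.43049.

[6] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[7] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS 2022.

[8] T. Lattimore, A. György. Mirror descent and the information ratio. COLT 2021.

[9] S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. J. Complexity, 1999.

[10] S. Heinrich. Randomized complexity of parametric integration and the role of adaption I, II. J. Complexity, 2024.

[11] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[12] A. Zellner. Bayesian estimation and prediction using asymmetric loss functions. JASA, 1986.

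[13] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.

[14] O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS 2024.

[15] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC 2010.

[16] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

[17] S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT 2018.

[18] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

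[20] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. COLT 1995.

[21] A. Blum et al. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.

[22] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

## A Proofs

### A.1 Proof of Lemma 1

Let $\chi_b(x)=\min\{x^2/b,|x|\}$, which is nonincreasing in $b$ and nondecreasing in $|x|$. We use four elementary inequalities.

1. $\chi_r(x)\le3\psi_r(x)$. This follows from Taylor's formula for $x\ge-r$, and from convexity for $x<-r$.
2. $\chi_b(x+y+z)\le3(\chi_b(x)+\chi_b(y)+\chi_b(z))$. Distinguish whether the largest absolute value exceeds $b$.
3. $(x-\lambda r)_+\le e^{-\lambda}\psi_r(x)$. Indeed, for $y\ge\lambda\ge2$ we have $y-\lambda\le e^{y-\lambda-1}\le e^{-\lambda}(e^y-1-y)$.
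4. $-b\ln(1-x/b)\le x+\chi_b(x)$ for $x\le b/2$.

**Clipping.** Consider a uniform query $q$ on which all $J$ levels are run. Write $f=f_{\omega_q}$ and $F_0=F_{0,q}$, and put

$$Z=\sum_{j=0}^J(f-F_j-b_j)_+.$$

The distribution used by $\mathcal A_j$ gives every configuration weight at least $1/(2K)$. Hence $\mathbb E\psi_{r_j}(f-F_j)\le2K\eta$ pointwise, and inequality 3 gives $\mathbb EZ\le(J+1)\eta^2\le\eta$.

By induction, $U_j\ge f-b_j-Z$. It follows that $\min\{F_j,f-Z\}\le U_j\le F_j$, and so $|U_j-f|\le|F_j-f|+Z$. The increment $D_j=U_j-U_{j-1}$ therefore satisfies

$$D_j\le2b_j,\qquad |D_j|\le|F_j-f|+|F_{j-1}-f|+2Z.$$

Inequality 1 gives $\mathbb E\langle\pi,\chi_{r_j}(F_j-f)\rangle\le6\eta$. Since $4b_j\ge r_{j-1}$, inequality 2 yields

$$\mathbb E\langle\pi,\chi_{4b_j}(D_j)\rangle\le3(6\eta+6\eta+2\eta)=42\eta. \tag{2}$$

**Underestimation.** Let $\mathbb E_0$ denote expectation given the stored outputs, and put $d_j=\mathbb E_0D_j$. Then

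$$\hat f=\mathbb E_0U_J+\sum_j(Y_j-d_j).$$

The samples are conditionally independent, so

$$\mathbb E_0\exp\frac{n_j(d_j-Y_j)}{4b_j}=\Big[e^{d_j/(4b_j)}\Big(1-\frac{d_j}{4b_j}\Big)\Big]^{n_j}\le1.$$

Using $y_+\le e^y$, we get $\mathbb E(d_j-Y_j)_+\le4b_j/n_j\le\eta$. Also $\bar f-\mathbb E_0U_J\le b_J+\mathbb E_0Z$. Thus $\mathbb E(\bar f-\hat f)_+\le(J+2)\eta$ pointwise.

**Average error.** We have $U_J-f\le|F_J-f|\le\chi_{r_J}(F_J-f)+r_J$, whose expected $\pi$-average is at most $7\eta$. Together with inequality 4 and (2), this gives $\mathbb E\langle\pi,\hat f-\bar f\rangle\le(42J+7)\eta$. Adding twice the underestimation bound gives

$$\mathbb E\langle\pi,|\hat f-\bar f|\rangle\le(44J+11)\eta\le\gamma.$$

**Price.** Step 1 costs at most $V\kappa\le V\lambda$. A level-$j$ sample costs at most $\sum_{i\le j}V\eta/r_i\le2V\eta/r_j$. Since $b_0\ge\eta$, the choice of $J$ gives $4b_j\ge\eta$ for $j\le J$, so $n_j\le8\lambda r_j/\eta$. Each level therefore costs at most $16V\lambda$. ∎

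### A.2 Proof of Theorem 1(a)

We have $J\le\lceil\log_2(\lambda/\eta^2)\rceil$. A large enough constant in the definition of $\eta$ therefore gives $J=O(L)$ and $\gamma\le a/32$, so Lemma 1 applies. LIFT makes at most $4Rk$ calls to Estimate. Letting $V$ decrease to $\mathsf V_Q(\eta)$ gives the price bound.

**Progress.** Condition on the past. Call a configuration *good* if $s\ge s_0+2a$ there, and let $g$ be the fraction of $A$ that is good. Draw $\theta$ uniformly from $A$, independently of the pivot $\vartheta$.

Suppose $\check s,\check c,\hat s(\theta),\hat c(\theta)$ all have error at most $a$. If $\theta$ is not good, the quality test deletes it. If both configurations are good and $c(\vartheta)\le c(\theta)$, then $u\le c(\vartheta)+a$ after Step 2, and the cost test deletes $\theta$. One of these two cases occurs with probability at least $1-g+g^2/2\ge1/2$.

A median is inaccurate only if at least half of its inputs are. By Lemma 1 and Markov's inequality, each of the four estimates is inaccurate with probability at most $2\gamma/a\le1/16$. So $\theta$ is deleted with probability at least $1/4$. The final set $A$ is nonempty with probability at most $K(3/4)^R\le\delta/2$.

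**Correctness.** Let $\theta^\star$ be a cheapest configuration with $s\ge s_0+\varepsilon$, if one exists. In every round, require that both pivot estimates have error at most $a$, and that

$$\hat s(\theta^\star)\ge s(\theta^\star)-a,\qquad \hat c(\theta^\star)\le c(\theta^\star)+a.$$

By Lemma 1, a single call violates any one requirement with probability at most $1/4$. By Hoeffding's inequality, the median violates it with probability at most $e^{-k/8}$. All requirements thus hold with probability at least $1-\delta/2$.

On this event, $\theta_{\rm out}$ is always feasible and $c(\theta_{\rm out})\le u+a$. The value $u$ never increases and starts at $c(\bot)$. The quality test never deletes $\theta^\star$. If $A$ ends empty, the cost test deleted it, so $u\le c(\theta^\star)+3a$. Hence the output solves Problem 1. ∎

### A.3 Proof of Theorem 1(b) and (c)

Let $\mathcal S$ solve Problem 1 with $\delta=1/10$ and expected price at most $T>0$ on every instance. Fix a metric $f$ and a prior $\mu$ on types.

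**Notation.** An *experiment* is an adaptive procedure that probes one query of type $\omega\sim\mu$. Its *record* $H$ contains its randomness, probes and outcomes. It stops if it meets an outcome of probability zero under the prior. A *tilt* is a positive function $w(H,\omega)$ with $\mathbb E[w\mid H]=1$.

A *test* receives the records of $Q$ queries, probes these queries further, and answers $\bot$ or not. Under the *null*, the pairs $(H_q,\omega_q)$ are independent copies of $(H,\omega)$. Under a tilt $w$, they are independent with density $w$ relative to that law.

**Lemma 2.** *Suppose that under the null a test has expected price at most $T$ and answers $\bot$ with probability at least $0.8$. Then the experiment can be extended, at additional expected price at most $T/Q$, to a record $H^+$ with the following property. For every tilt $w$ and $p\in(0,1]$ such that the test answers $\bot$ with probability at most $0.2$ under $1-p+pw$,*

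$$\mathbb E\big[-\ln\mathbb E[w\mid H^+]\big]\ge\frac1{2pQ}.$$

*Proof.* Place the real query and its record at a uniform position $I\in[Q]$. Simulate independent types and records at the other positions, and run the test. The run follows the null law and is independent of $I$. Hence the expected price spent on the real query is at most $T/Q$.

Let $\mathcal T$ consist of the $Q$ records and the test's transcript. The test's choices depend only on what it has seen, and each outcome depends on one type. So the likelihood factors over queries, and the types are independent given $\mathcal T$.

Put $W_q=\mathbb E[w(H_q,\omega_q)\mid\mathcal T]$ under the null. The likelihood ratio of $\mathcal T$ under $1-p+pw$ is then $\prod_q(1-p+pW_q)$. By data processing and concavity of the logarithm,

$$\tfrac12\le\mathrm{kl}(0.8,0.2)\le\sum_q\mathbb E[-\ln(1-p+pW_q)]\le p\sum_q\mathbb E[-\ln W_q].$$

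Finally, $\mathbb E[w\mid H^+]=W_I$. ∎

The extension does not depend on $w$, so it makes progress at all configurations simultaneously. Put

$$m_H=\mathbb E[f_\omega\mid H],\qquad X=f_\omega-m_H,\qquad v_\theta=\mathbb EX(\theta)^2,\qquad v=\max_\theta v_\theta.$$

A *$\theta$-tilt* is a tilt that, given $H$, is a nondecreasing function of $f_\omega(\theta)$. Its *shift* is $\Delta=\mathbb E[wX(\theta)]$.

**Lemma 3.** *Suppose $Q\ge10^3\kappa/\varepsilon$, $\rho\ge\varepsilon$ and $v\le\rho^2Q/(40\kappa)$. There is an extension of additional expected price at most $T/Q$ such that, for every $\theta$ and every $\theta$-tilt with shift $\Delta\ge6\rho$,*

$$\mathbb E\big[-\ln\mathbb E[w\mid H^+]\big]\ge\frac{\Delta}{12\rho Q}.$$

*Proof.* Let $\bar m=\frac1Q\sum_qm_{H_q}$, which a test can compute, and let $\bar X=\bar f-\bar m$. Under the null, Bernstein's inequality bounds each tail of $\bar X(\theta)$ at $\pm\rho$ by

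$$\exp\Big(-\frac{Q\rho^2}{2v+2\rho/3}\Big)\le e^{-10\kappa}.$$

Thus $\|\bar X\|_\infty<\rho$ with probability at least $0.99$.

Put $p=6\rho/\Delta$ and $w'=1-p+pw$, so that $\mathbb E[w'X(\theta)]=6\rho$. Given $H$, both $w'$ and $2X(\theta)-X(\theta)^2$ are nondecreasing in $X(\theta)\in[-1,1]$. Their covariance is therefore nonnegative, which gives $\mathbb E[w'X(\theta)^2]\le v+12\rho$. By Chebyshev's inequality, under $w'$,

$$\Pr[\bar X(\theta)<5\rho]\le\frac{v+12\rho}{Q\rho^2}\le0.02.$$

The test runs $\mathcal S$ on the following instance.

- If $f=\ell_s$, take $s_0=\bar m+\rho$, $c_0=0$ and $c(\bot)=3$.
- If $f=1-\ell_c$, take $s_0=-1$, $c_0=\bar m$ and $c(\bot)=1-2\rho$. Then $c=1-\bar X$.

In both cases, $\bot$ is the only correct answer when $\|\bar X\|_\infty<\rho$. It is incorrect when some $\bar X(\theta)\ge5\rho$. Lemma 2 now applies. ∎

**Reducing the variance.** Put $v_0=\varepsilon^2Q/(40\kappa)\ge\varepsilon$, and start from the empty experiment. While $v>v_0$, apply Lemma 3 with $\rho=\sqrt{40\kappa v/Q}$. For $\theta$ with $v_\theta\ge v/2$, consider

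$$w=1+tX(\theta),\qquad t=\frac{6\rho}{v_\theta}\le\frac{480\kappa}{\varepsilon Q}\le\frac12.$$

This is a $\theta$-tilt with shift $6\rho$, and $\mathbb E[w\mid H^+]=1+t(m_{H^+}-m_H)(\theta)$. Since $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, Lemma 3 gives $1/(2Q)\le t^2(v_\theta-v_\theta^+)$. Hence

$$v_\theta-v_\theta^+\ge\frac{v_\theta^2}{2880\kappa v}\ge\frac{v_\theta}{5760\kappa}.$$

No $v_\theta$ increases under an extension. So $v\le v_0$ after $O(\kappa\ln(1/\varepsilon))$ extensions, and this remains true afterwards.

**Contracting the loss.** Fix $0<n\le Q/\kappa$ and put $r=18n\varepsilon$. Define

$$F_H=r\ln\mathbb E[e^{f_\omega/r}\mid H]\in[0,1]^\Theta,\qquad G_\theta=\mathbb E[F_H(\theta)-f_\omega(\theta)].$$

The function $w=\exp\big((f_\omega(\theta)-F_H(\theta))/r\big)$ is a $\theta$-tilt. Since $\mathbb Ew=1$, the expected loss $\mathbb E\psi_r(f_\omega(\theta)-F_H(\theta))$ equals $G_\theta$. Substituting $f_\omega(\theta)=F_H(\theta)+r\ln w$ also gives

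$$\Delta=G_\theta+r\,\mathbb E[w\ln w]\ge G_\theta,\qquad -r\ln\mathbb E[w\mid H^+]=F_H(\theta)-F_{H^+}(\theta). \tag{3}$$

By Jensen's inequality, $G_\theta$ never increases. Apply Lemma 3 with $\rho=\varepsilon$. Whenever $G_\theta\ge6\varepsilon$,

$$G_\theta-G_\theta^+\ge\frac{rG_\theta}{12\varepsilon Q}\ge\frac nQ\,G_\theta.$$

Initially $G_\theta\le1$. After $\lceil(Q/n)\ln(1/\varepsilon)\rceil$ extensions, every $G_\theta$ is therefore at most $6\varepsilon$. Since $\kappa\le Q/n$, the two phases together have expected price at most

$$u=CT\ln(1/\varepsilon)/n.$$

**Removing the prior.** Fix $\pi$. Score a strategy on type $\omega$ by

$$\frac{\mathbb E\langle\pi,\psi_r(f_\omega-F)\rangle}{6\varepsilon}+\frac{\mathbb E[\text{price}]}{u}.$$

Against every prior, we have constructed a strategy with average score at most $2$. The set $\Omega$ is finite and strategies can be mixed. The minimax theorem therefore gives one strategy with score at most $3$ on every type. Thus $\mathsf U(18n\varepsilon,18\varepsilon)\le3u$. Multiplying by $n$ and taking the supremum proves (b).

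**Constant thresholds.** For (c), the cost metric is constant and can be estimated for free. For the quality metric, only the test in Lemma 3 changes. For each $q$, draw $\omega'_q$ independently from the posterior given $H_q$, and add a simulated query with profile $1-f_{\omega'_q}$. On these $2Q$ queries,

$$s=\tfrac12+\tfrac12(\bar X-\bar X'),\qquad \bar X'=\frac1Q\sum_qf_{\omega'_q}-\bar m.$$

Tilts preserve the law of $H$, so $\|\bar X'\|_\infty<\rho$ with probability at least $0.99$ under both hypotheses. Take $s_0\equiv\frac12+\rho$, with costs as before. With probability at least $0.97$, no configuration is feasible under the null, and $\theta$ has margin at least $\rho$ under $w'$. The rest of the proof is unchanged. ∎

### A.4 Proof of Theorem 2

We use two classical facts about a target $f\in\mathcal F$ labeled at independent draws from $\pi$.

- With $n$ labels, some binary predictor has expected error at most $2d/(n+1)$ [18].
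- With $O((d\ln(1/\alpha)+\ln(1/\beta))/\alpha)$ labels, every consistent member of $\mathcal F$ has error at most $\alpha$, with probability at least $1-\beta$ [19].

**Upper bound.** For $r\ge1$, we have $\psi_r(x)\le x^2/r$ on $[-1,1]$. The first fact gives $\mathsf U(r,\eta)\le2d/(r\eta)$.

For $r<1$, put $\beta=\eta e^{-1/r}/4$. Use the second fact to obtain $g$ with error at most $\eta/16$, except with probability $\beta$. Start with $B=\{g=0\}$.

While $\pi(B)>\eta/4$, the distribution $\pi(\cdot\mid B)$ satisfies the promise in Definition 2. Run its halving procedure $k'$ times, and remove from $B$ every configuration returned more than $k'/5$ times. Except with probability $e^{-k'/50}$, at least $4k'/5$ runs succeed. In that case no passing configuration is removed. The removed conditional mass $x$ also satisfies $x+(1-x)/5\ge2/5$, so $x\ge1/4$.

We may therefore cap the loop at $t=O(\ln(1/\eta))$ iterations and take $k'=\lceil50\ln(t/\beta)\rceil$. Output $F=0$ on removed configurations and $F=1$ elsewhere.

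If all steps succeed, the loss is at most $\eta/16+\eta/4$, because $\psi_r(-1)\le1$. Failure has probability at most $2\beta$ and loss at most $e^{1/r}$. So (1) holds, using $O((d/\eta+h)\ln^2(1/\eta)/r)$ evaluations. Combining the two ranges of $r$,

$$\mathsf V_Q(\eta)=O\big((d/\eta^2+h/\eta)\ln^2(1/\eta)\big),$$

and Theorem 1(a) applies.

**A test with a constant threshold.** Let $\mathcal S$ solve all constant-threshold instances at expected price at most $T$. Given a prior, take a set $A$ on which the prior mean is at most some number $z$. Run $\mathcal S$ with $s_0\equiv z+\varepsilon$, cost $0$ on $A$, cost $2$ elsewhere, and $c(\bot)=1$.

Since $Q\ge\kappa/\varepsilon^2$, Hoeffding's inequality shows that this test answers $\bot$ with probability at least $0.8$ under the null. It does so with probability at most $0.2$ under any tilt giving some $\theta\in A$ mean at least $z+3\varepsilon$. We use Lemma 2 with this test and the empty experiment.

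**The VC term.** Let $A$ be a shattered set of size $d$. Choose a prior that makes $f|_A$ uniform, and take $z=1/2$. For $\theta\in A$, the tilt $1+12\varepsilon(f(\theta)-\frac12)$ has shift $3\varepsilon$. Lemma 2 with $p=1$ and Pinsker's inequality give

$$\frac1{2Q}\le144\varepsilon^2\,\mathbb E\big(m_{H^+}(\theta)-\tfrac12\big)^2\le72\varepsilon^2I(f(\theta);H^+).$$

The bits $f(\theta)$ are independent, so these mutual informations sum to at most $I(f;H^+)$. Given the experiment's randomness, its possible outcome strings are prefix-free, so $I(f;H^+)\le(T/Q)\ln2$. Hence $T\ge d/(100\varepsilon^2)$.

**The halving term.** Fix $\pi$ and a prior supported on functions with $\pi(f=1)\le1/4$. Put $r=1/(2\ln(100K))$. Write $m=m_H$ and $F=F_H$ for the current record, as defined in Appendix A.3.

First evaluate $\lceil400d/\varepsilon\rceil$ draws from $\pi$. The posterior mean minimizes squared error, so at this and every later step,

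$$\mathbb E\langle\pi,m(1-f)\rangle=\mathbb E\langle\pi,(f-m)^2\rangle\le\varepsilon/200.$$

Thus $\mathbb E\,\pi(f=0,\ m>\varepsilon)\le1/200$.

Now extend repeatedly by Lemma 2, using the current posterior as the prior, with $A=\{m\le\varepsilon\}$ and $z=\varepsilon$. Call $\theta$ *unresolved* if $m(\theta)\le\varepsilon$ and $F(\theta)\ge1/2$. By (3), its exponential tilt has shift at least $0.45$, so $p=9\varepsilon$ is admissible. The conditional expected decrease of $F(\theta)$ is then at least $r/(18\varepsilon Q)$.

Since $F(\theta)$ is a supermartingale in $[0,1]$, the expected number of steps at which $\theta$ is unresolved is at most $18\varepsilon Q/r$. Stop at a uniform step among the first $\lceil3600\varepsilon Q/r\rceil$. Each $\theta$ is then unresolved with probability at most $1/200$.

Return $Z=\{F<1/2\}$. We have $\mathbb E\,\pi(\{f=0\}\setminus Z)\le0.01$, so $\pi(Z)<1/2$ has probability at most $0.04$. On $Z$ we have $me^{1/r}\le e^{F/r}<e^{1/(2r)}$, so $m<1/(100K)$. Hence $Z$ contains a passing configuration with probability at most $0.01$.

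The expected number of evaluations is at most $C(d/\varepsilon+\kappa\varepsilon T)$, which is $O(\kappa\varepsilon T)$ by the VC bound. Truncating at $25$ times this bound leaves success probability at least $0.91$. This holds for every prior, so Yao's principle gives $h=O(\kappa\varepsilon T)$. ∎

### A.5 Proofs for Section 6

**The table.** The first two classes have $d=1$. If at most one configuration fails, the promise forces it to have mass at least $3/4$. It can be read from $\pi$, so $h=0$.

Always $h\le K$. Suppose $\mathcal F$ contains all singletons, as the second and third classes do, and take $\pi$ uniform. A deterministic procedure with at most $K/10$ evaluations returns one fixed set when all answers are zero. If this set has fewer than $K/2$ elements, the procedure fails on at least $0.9K$ singletons. Otherwise it fails on at least $0.4K$. Thus $h>K/10$.

There are at most $2^{NM}$ series functions. Those with a dominant model already shatter the $N(M-1)$ configurations that differ from $(M,\dots,M)$ in one module. Under dominance, these configurations and $(M,\dots,M)$ determine $f$.

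Monotone functions shatter every antichain, and some level set of the coordinate sum has size at least $M^{N-1}/N$. Conversely, $\Theta$ splits into $M^{N-1}$ chains of length $M$. Each chain contains at most one point of a shattered set and can be learned by binary search.

**Theorem 3(a).** Write $f(\theta)=y\prod_ix_i(\theta_i)$, where $y=f(M,\dots,M)$, $x_i\in[0,1]$ and $x_i(M)=1$. Evaluate $(M,\dots,M)$ and each of its one-module changes $n$ times. Let $\hat y$ and $\hat y_{i,m}$ be the sample means, and let $z$ be their largest error.

Put $\hat x_i(m)=\min\{1,\hat y_{i,m}/\hat y\}$, taking the value $1$ if $m=M$ or $\hat y=0$. Then $\hat y|\hat x_i-x_i|\le2z$. So $\hat f=\hat y\prod_i\hat x_i$ has error $\xi=\|\hat f-f\|_\infty\le(2N+1)z$. Hoeffding's inequality and a union bound give

$$\mathbb Ee^{\xi^2/\sigma^2}\le2,\qquad \sigma^2=CN^2\ln(2NM)/n.$$

Output $F=\min\{1,\hat f+\sigma^2/(2r)\}$. The error $x=f-F$ satisfies $|x|\le\xi+\sigma^2/(2r)$ and $x_+/r\le\xi^2/(2\sigma^2)$. If $\sigma\le r$, use $\psi_r(x)\le x^2e^{x_+/r}/(2r)$. If $\sigma>r$, use $\psi_r(x)\le re^{x_+/r}+|x|$. In both cases the expected loss is $O(\sigma^2/r)$.

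For $r<1/\eta$, it therefore suffices to take $n=O(N^2\ln(2NM)/(r\eta))$. Hence $\mathsf V_Q(\eta)=O(N^3M\ln(2NM)/\eta^2)$. Apply Theorem 1(a).

**Theorem 3(b).** For $i\le t$ and $m<M$, let a bit $b_{i,m}$ indicate whether $m\in A_i$. Always include $M$ in $A_i$, and put $A_i=[M]$ for $i>t$. The null dataset contains each bit pattern once.

For $z\in[M-1]^t$, dataset $z$ contains two copies of each pattern with an even number of zeros among $b_{1,z_1},\dots,b_{t,z_t}$. Any set of bits omitting one of these is still uniform. So the two datasets have equal averages except on configurations beginning with $z$, where the average rises from $2^{-t}$ to $2^{1-t}$.

Take $s_0\equiv\frac32\,2^{-t}$ and $c(\bot)=1$. Give cost $0$ to configurations avoiding model $M$ in the first $t$ modules, and cost $2$ to the rest. Since $\varepsilon\le2^{-t-1}$, the answer $\bot$ is required on the null dataset and incorrect on dataset $z$.

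The two runs coincide until prefix $z$ is evaluated. Under the null, each prefix is therefore evaluated with probability at least $0.8$. Summing over $z$ completes the proof. ∎

## B Tightness Results

**Proposition 1.** *Fix $\varepsilon=1/20$, and let $\eta$ be as in Theorem 1. For every large $K$, there is a response model such that, for all $Q$,*

$$\mathsf S_Q(\varepsilon,1/10)\ge\frac{\ln K}{C},\qquad \mathsf V_Q(\eta)\le\frac{C(\ln\ln K)^2}{\ln K}.$$

*Proof.* Let $\Omega=\Theta$ and $\ell_s(\theta,\omega)=\mathbf 1\{\theta=\omega\}$, with known costs. A probe asks whether $\omega\in B$. It costs $K^{-3/4}$ if $|B|=1$, and $1$ otherwise.

Give all queries the same type, and take $s_0\equiv1/2$, $c_0=0$ and $c(\bot)=1$. A selection algorithm must then name the type. If its expected price is at most $T$, truncating it at price $10T$ leaves success probability at least $0.8$.

Fix its randomness. There are at most $2^{10T}$ paths on which every singleton probe is answered negatively. Each has at most $10TK^{3/4}$ singleton probes and one output. Every correctly named type appears as one of these probes or outputs. Thus $2^{10T}(10TK^{3/4}+1)\ge0.8K$, which gives the first bound.

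For the second bound, only $r<1/\eta$ matters.

- If $r\ge4/\ln K$, probe each $\theta$ with $\pi(\theta)\ge\eta K^{-1/4}$. Output the observed values there and zero elsewhere. Since $\psi_r(1)\le e^{1/r}\le K^{1/4}$, this satisfies (1) at price at most $K^{-1/2}/\eta$.
- If $r<4/\ln K$, split $\Theta$ into $O(1/\eta)$ cells, each a singleton or of mass at most $\eta$. Locate the cell of $\omega$ by binary search and output its indicator. This satisfies (1) at price $O(\ln(1/\eta))$.

Hence

$$\mathsf V_Q(\eta)=O\Big(\frac{1}{\eta^3\sqrt K}+\frac{\ln(1/\eta)}{\eta\ln K}\Big).$$

The claim follows because $1/\eta=O(\ln\ln K)$. ∎
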